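\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\SF}{\mathrm{SF}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Blending Controllers with Two Objectives and Switching Transients:\\
A Threshold Between Three and Four Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe and a performant controller can be blended by switching between them, but each switch starts a transient that may hurt both objectives.
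We ask how closely a blend of $K$ controllers can meet cumulative demands on reward and safety over $T$ stages.
We assume that disturbances are fixed in advance, that transients decay geometrically, that the agent observes the feedback each controller would have earned alone, and that the demands are feasible throughout a known convex family of operating conditions.
The problem is then a form of Blackwell approachability with two objectives and switching costs.
We prove that the exponent of $T$ in the minimax shortfall depends on the number of controllers.
It equals $1/2$ for two or three controllers, and it lies between $0.501$ and $4/7$ for four.
For every $K\ge3$ it is at most $(2K-4)/(3K-5)$, which is strictly below the exponent $2/3$ obtained from fixed dwell times, and it tends to $2/3$ at a polynomial rate in $K$.
The upper bounds come from following convex sets along a martingale.
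The lower bound for four controllers comes from a self-similar arrangement of points and lines in the plane.
The same bounds on the exponent hold under noisy bandit feedback when the nominal feedback is linear in an exogenous context.
\end{abstract}

\section{Introduction}

A designer of an autonomous system often holds several controllers, none of which is satisfactory alone.
Some collect high reward and take risks, while others are safe and slow.
Gohari, Djeumou, Vinod, and Topcu~\cite{gohari} proposed to \emph{blend} such controllers by switching among them online in an unknown environment.
Their aim was a controller that is safer than the performant input and earns more than the safe input.
They proved that their algorithm has sublinear Pareto regret, observed that it accepts any number of controllers, and named adversarial environments as a direction for further work.

Pareto regret compares one-step feedback at the states that the blend itself visits.
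It does not account for the effect of switching on those states.
Indeed, a blend with zero Pareto regret can be worse than both of its inputs in both objectives (Section~\ref{sec:examples}).
We therefore study the totals that the blend realizes in closed loop.
The designer demands a certain amount of reward and a certain amount of safety, and we measure the largest cumulative \emph{shortfall} from either demand.

Two classical results suggest that a shortfall of order $\sqrt T$ should be attainable.
Without transients, Blackwell's strategy~\cite{blackwell} attains this rate for any feasible pair of demands.
With a single objective, lazy expert algorithms~\cite{kalai,geulen} retain the rate despite switching costs, for any fixed number of actions.
However, the direct way to handle both difficulties is to run Blackwell's strategy with a fixed dwell time, and this gives only $T^{2/3}$.
We show that, from four controllers on, the optimal exponent lies strictly between these two.

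Our results concern two objectives, disturbances fixed in advance, decaying transients, and a known feasible family of operating conditions.
Apart from the last item below, they also assume that the nominal feedback of every controller is observed.
Under these conditions, we make the following contributions.
\begin{itemize}
\item \emph{Locate the number of controllers at which the square-root rate fails.}
With two or three controllers, the minimax shortfall is $\sqrt{\tau T}$ up to logarithmic factors, where $\tau$ is the duration of a transient.
With four, one fixed family forces a shortfall of order $\tau(T/\tau)^{0.501}$.

\item \emph{Improve on fixed dwell times for every number of controllers.}
The minimax exponent $\alpha_K$ satisfies
\[
\frac23-O\!\left(\frac{\log K}{K^{1/3}}\right)\ \le\ \alpha_K\ \le\ \frac23-\frac{2}{9K-15},\qquad K\ge3 .
\]
The upper bound holds with high probability along a single trajectory, and its constants do not depend on the family.

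\item \emph{Extend the guarantee to bandit feedback.}
The same bounds on the exponent hold when the agent sees only its own noisy feedback, provided that the nominal feedback is linear in an observed exogenous context.
\end{itemize}

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:theory} gives the algorithm and the theorems.
Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:related} discusses earlier work.
Sections~\ref{sec:conclusions} and~\ref{sec:impacts} cover open questions and practical implications.
The proofs are in the appendices.

\section{Preliminaries and problem statement}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$.
The probability simplex on $[K]$ is $\Delta_K$, its vertices are $e_1,\dots,e_K$, and distances in it are measured in the $\ell^1$ norm $\|\cdot\|$.
Inequalities between vectors or matrices are entrywise.
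The letters $c$ and $C$ denote positive constants that may change from line to line and depend at most on $K$.

\subsection{Closed-loop blending}

There are $K\ge2$ controllers.
An \emph{environment} consists of an initial state $z_1\in\mathcal Z$ and, for each $t\in[T]$, a transition map $f_t:\mathcal Z\times[K]\to\mathcal Z$, a feedback map $g_t:\mathcal Z\times[K]\to[0,1]^2$, and a demand $b_t\in[0,1]^2$.
These are fixed in advance and unknown to the agent.
Their dependence on $t$ models the disturbances.

At stage $t$, the agent employs a controller $x_t$, earns $y_t=g_t(z_t,x_t)$, and moves to $z_{t+1}=f_t(z_t,x_t)$.
The coordinates of $y_t$ are reward and safety, and larger values are better in both.
A \emph{switch} occurs at stage $t\ge2$ if $x_t\ne x_{t-1}$.
Let $N_t$ be the number of switches up to stage $t$.

The \emph{nominal feedback} $\mu_{t,x}$ is the feedback at stage $t$ when controller $x$ is employed alone from stage $1$.
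The \emph{deficit matrix} $D_t\in[-1,1]^{2\times K}$ has columns $b_t-\mu_{t,x}$.
Except in Theorem~\ref{thm:bandit}, the agent observes $D_t$ after stage $t$, for instance from a simulator.
It may also observe its own states and feedback.

\begin{definition}
The shortfall of a trajectory is
\[
\SF:=\max_{0\le t\le T}\ \max_{i\in[2]}\ \sum_{s=1}^t(b_s-y_s)_i .
\]
\end{definition}

\begin{definition}
A compact convex set $\cD\subseteq[-1,1]^{2\times K}$ is a feasible family if, for every $D\in\cD$, there is $p\in\Delta_K$ with $Dp\le0$.
\end{definition}

Feasibility says that each constant operating condition admits a mixture of controllers that meets both demands.
Repeating a deficit matrix without this property forces a linear shortfall.
Taking the convex hull with the zero matrix preserves feasibility, so we always assume $0\in\cD$.

\subsection{Problem statement}

\begin{assumption}[\textsc{decaying transients}]\label{as:rec}
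There is a known $\tau\in[T]$ such that, along every sequence of controllers, $x_s=\dots=x_t$ implies $\|y_t-\mu_{t,x_t}\|_\infty\le2^{-\lfloor(t-s)/\tau\rfloor}$.
\end{assumption}

\begin{assumption}[\textsc{feasible demands}]\label{as:feas}
All deficit matrices belong to a known feasible family $\cD$.
\end{assumption}

Assumption~\ref{as:rec} holds, for example, if the state space is bounded, the feedback is uniformly Lipschitz, and each controller contracts pairs of trajectories at a uniform exponential rate.
The feedback is nominal until the first switch, so the assumption gives
\begin{equation}\label{eq:transient}
\sum_{s\le t}(b_s-y_s)_i\le\sum_{s\le t}(D_se_{x_s})_i+2\tau N_t .
\end{equation}
Define the minimax shortfall and its exponent by
\[
R_K(\tau,T):=\sup_{\cD}\ \inf_{\text{algorithms}}\ \sup_{\text{environments}}\E[\SF],
\qquad
\alpha_K:=\limsup_{T\to\infty}\frac{\log R_K(1,T)}{\log T},
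\]
where algorithms may randomize and environments satisfy both assumptions.

\begin{prob}\label{prob:1}
Design a blending algorithm with small shortfall for every feasible family.
\end{prob}

\begin{prob}\label{prob:2}
Determine the values of $K$ for which $\alpha_K=1/2$, and those for which $\alpha_K<2/3$.
\end{prob}

\section{Theoretical contributions}\label{sec:theory}

Algorithm~\ref{alg} has two parts.
The first computes mixtures $p_t\in\Delta_K$, trading their deficit against their movement.
The second turns these mixtures into controllers.

For the first part, let $\kappa=33\tau$ and $W_{T+1}(u,p)=u^+$, and define
\begin{equation}\label{eq:dp}
W_t(u,p)=\min_{p'\in\Delta_K}\Big\{\kappa\|p'-p\|+\max_{D\in\cD}\big[(Dp')_1+W_{t+1}\big(u+(Dp')_2-(Dp')_1,\ p'\big)\big]\Big\}.
\end{equation}
The variable $u$ is the difference between the two cumulative deficits.

For the second part, sampling independently from $p_t$ would cause linearly many switches.
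The algorithm instead draws an independent \emph{shadow} controller and records, in a ledger $\zeta$, the difference between its own deficit and the shadow's.
It adopts the shadow controller only when the ledger would leave a box.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Feasible family $\cD$, transient time $\tau$, horizon $T$}
Set $B=\sqrt{\tau T}$, $n_0=\lceil\sqrt{T/\tau}\rceil$, $u_1=0$, and $p_0=e_1$.\;
\For{$t=1$ \KwTo $T$}{
Let $p_t$ attain the minimum in \eqref{eq:dp} at $(u_t,p_{t-1})$, with ties broken by a fixed rule.\;
\eIf{$t=1$ or the counter is at least $n_0$}{
Start a run: reset the counter to $0$, and independently draw $\zeta$ uniformly from $[0,B]^2$ and $x\sim p_t$.\;
}{
With probability $(1-(p_t)_x/(p_{t-1})_x)^+$, redraw $x$ in proportion to $(p_t-p_{t-1})^+$ and increment the counter.\;
}
Employ $x_t=x$, observe $D_t$, and set $u_{t+1}=u_t+(D_tp_t)_2-(D_tp_t)_1$.\;
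Draw $x'_t\sim p_t$ independently, and set $v_t=D_t(e_{x_t}-e_{x'_t})$.\;
\eIf{$\zeta+v_t\in[0,B]^2$}{
Accept: set $\zeta\leftarrow\zeta+v_t$.\;
}{
Reject: set $x\leftarrow x'_t$ and increment the counter.\;
}
}
\caption{Closed-loop blending}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:round}
Apply the sampling steps of Algorithm~\ref{alg} to any deterministic sequences $p_t\in\Delta_K$ and $D_t\in[-1,1]^{2\times K}$.
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $t\in[T]$ and $i\in[2]$ satisfy
\[
\sum_{s\le t}(D_se_{x_s})_i+2\tau N_t\le\sum_{s\le t}\big[(D_sp_s)_i+\kappa\|p_s-p_{s-1}\|\big]+C\sqrt{\tau T}\log\frac2\delta ,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

To analyze \eqref{eq:dp}, give weight $w\in[0,1]$ to safety and define
\begin{gather*}
L_D(w,p)=(1-w)(Dp)_1+w(Dp)_2,\qquad F(w,p)=\max_{D\in\cD}L_D(w,p),\\
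P_\epsilon(w)=\{p\in\Delta_K:F(w,p)\le\epsilon\}.
\end{gather*}
The function $F$ is convex in $p$ and $2$-Lipschitz in $w$.
Two applications of the minimax theorem give $\max_D\min_p\max_wL_D=\max_w\min_p\max_DL_D$.
Hence $\cD$ is feasible if and only if $P_0(w)\neq\emptyset$ for every $w$.
The next lemma reduces the problem to staying near $P_0(w)$ while $w$ follows a martingale.

\begin{lemma}\label{lem:dual}
For any rule that chooses $\pi_t\in\Delta_K$ as a function of $(w_0,\dots,w_{t-1})$, there is a $[0,1]$-valued martingale $w_0,\dots,w_T$ such that, with $\pi_0=p_0$,
\[
W_1(0,p_0)\le\E\sum_{t=1}^T\big[F(w_t,\pi_t)+\kappa\|\pi_t-\pi_{t-1}\|\big].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

The number of controllers enters through the following geometric estimate.
Its idea is that, as $w$ increases, the set $P_\epsilon(w)$ can force a long move only by abandoning part of the simplex for good.

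\begin{lemma}\label{lem:edge}
Let $\cD$ be feasible, $\epsilon\ge0$, $\gamma\in(0,1]$, and $h=2^{-k}$ for an integer $k\ge1$.
For $0\le j<2^k$, let
\[
d_j=\max_{p\in P_\epsilon(jh)}\dist\big(p,\ P_{\epsilon+2\gamma h}((j+1)h)\big).
\]
Then $\sum_jd_j\le Ck\gamma^{2-K}$.
The same bound holds for steps in the decreasing direction.
\end{lemma}
\begin{proof}See Appendix~\ref{app:edge}.\end{proof}

Applying Lemma~\ref{lem:edge} at all dyadic scales yields our solution to Problem~\ref{prob:1}.
Let $\bar\alpha_2=1/2$, and let $\bar\alpha_K=(2K-4)/(3K-5)$ for $K\ge3$.

\begin{theorem}[\textsc{Upper bound}]\label{thm:upper}
Let Assumptions~\ref{as:rec} and~\ref{as:feas} hold, and let $D_t$ be observed after each stage.
For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\SF\le\max_{t,i}\Big[\sum_{s\le t}(D_se_{x_s})_i+2\tau N_t\Big]\le U(\tau,\delta):=C\,\tau\Big(\frac T\tau\Big)^{\bar\alpha_K}\Big(\log^2(2T)+\log\frac1\delta\Big),
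\]
where the maximum is over $0\le t\le T$ and $i\in[2]$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For the lower bound, we seek $N$ bounded points and a hyperplane through each that separates the earlier points from the later ones with margin $\gamma$.
On a line, the margin is at most of order $1/N$.
In the plane, a self-similar helix achieves a margin of order $N^{-0.99}$.
One further dimension of the simplex converts such an arrangement into a family that forces frequent switching.
Four controllers provide exactly these three dimensions.

\begin{theorem}[\textsc{Lower bound}]\label{thm:lower}
There is an absolute constant $C_0$ with the following property.
Let $\underline\alpha_2=\underline\alpha_3=1/2$, and let
\[
\underline\alpha_K=\max\Big\{0.501,\ \frac23-\frac{C_0\log K}{K^{1/3}}\Big\}\qquad(K\ge4).
\]
For each $K\ge2$ there is a feasible family, independent of $T$ and $\tau$, such that whenever $T/\tau\ge C$, every algorithm has
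\[
\E[\SF]\ge c\,\tau(T/\tau)^{\underline\alpha_K}
\]
in some environment satisfying Assumptions~\ref{as:rec} and~\ref{as:feas}.
This remains true if $D_t$ is revealed before $x_t$ is chosen.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Together, the two theorems solve Problem~\ref{prob:2}:
\[
\alpha_K=\tfrac12\ \text{ if and only if }K\le3,\qquad\alpha_K<\tfrac23\ \text{ for all }K,\qquad\lim_{K\to\infty}\alpha_K=\tfrac23 .
\]
They do not determine the value of $\alpha_K$ for $K\ge4$.
Whatever that value is, Algorithm~\ref{alg} attains it.

\begin{proposition}\label{prop:opt}
In the setting of Theorem~\ref{thm:upper} with $\tau=1$, Algorithm~\ref{alg} satisfies $\E[\SF]\le132\,R_K(1,T)+C\sqrt T$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

Finally, we replace the observation of $D_t$ by a linear bandit model like that of~\cite{gohari}.
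Unlike in that model, our contexts may not depend on the agent's past choices.

\begin{assumption}[\textsc{linear nominal feedback}]\label{as:lin}
Contexts $\psi_{t,x}\in\R^d$ with $\|\psi_{t,x}\|_2\le1$ are fixed in advance, and $(\mu_{t,x})_i=\theta_i\cdot\psi_{t,x}$ for unknown vectors $\theta_i$ with a known bound $\|\theta_i\|_2\le S$.
After stage $t$, the agent observes only $b_t$, the contexts $(\psi_{t,x})_{x\in[K]}$, and $y_t$ plus noise whose coordinates are conditionally $1$-subgaussian.
\end{assumption}

\begin{theorem}[\textsc{Bandit feedback}]\label{thm:bandit}
Under Assumptions~\ref{as:rec}--\ref{as:lin}, for every $\delta\in(0,1)$ there is an algorithm that, with probability at least $1-\delta$, satisfies
\[
\SF\le\widetilde O\big(d\,\tau(T/\tau)^{\bar\alpha_K}+S\sqrt{dT}\big).
\]
Here $\widetilde O$ hides constants depending on $K$ and factors polylogarithmic in $T$, $d$, and $1/\delta$.
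Theorem~\ref{thm:lower} holds in this model with $d=2$ and $S=\sqrt2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bandit}.\end{proof}

\section{Examples}\label{sec:examples}

\textbf{Zero Pareto regret with a poor outcome.}
Let two controllers have constant nominal feedback $(1,\frac12)$ and $(\frac12,1)$, and let a switch subtract $\frac13$ from both coordinates for one stage.
After using the first controller, the agent chooses between $(1,\frac12)$ and $(\frac16,\frac23)$.
Neither vector dominates the other, and the other case is symmetric.
Every switching sequence therefore has zero Pareto regret.
Yet alternation earns $\frac5{12}$ per stage in each objective in the long run, which is less than either controller earns in either objective.

\textbf{A safe and a performant controller.}
Suppose that, when each is run alone, the performant controller collects at least $G$ more reward than the safe one, and the safe one collects at least $G$ more safety.
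Demand their average, $b_t=(\mu_{t,1}+\mu_{t,2})/2$, and use the constant mixture $p_t=(\frac12,\frac12)$, so that $D_tp_t=0$.
Under Assumption~\ref{as:rec} and with observed deficits, Lemma~\ref{lem:round} and \eqref{eq:transient} give $\SF\le C\sqrt{\tau T}\log(2/\delta)$ with probability at least $1-\delta$.
If $G$ exceeds twice this bound, the realized trajectory is strictly safer than the performant controller's and earns strictly more than the safe controller's.
This is the goal posed in~\cite{gohari}.

\section{Related Work}\label{sec:related}

We begin with multi-objective learning.
Pareto regret in adversarial bandits is analyzed in~\cite{xu,guan}, without dynamics.
Our feasibility condition is Blackwell's condition~\cite{blackwell} for approaching the negative quadrant.
Mannor, Perchet, and Stoltz~\cite{mps} study what can be attained when no feasible target is known beforehand.
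None of these works charges for switching.

For a single objective with full information, switching costs preserve the rate $\sqrt T$ in expectation~\cite{kalai,geulen} and with high probability~\cite{at}.
With adversarial bandit feedback, blocking gives the exponent $2/3$~\cite{adt}, which is optimal~\cite{ddkp,gan}.
Online switching among controllers with one cost is treated in~\cite{li,nakamura}.
In these problems the exponent is the same for every fixed $K\ge2$, whereas here it varies with $K$.
Intermediate exponents also occur in partial monitoring~\cite{lattimore}, where they come from limited observations.

Alon and Graur~\cite{alon} divide several measures online with few cuts.
Their problem resembles our second example, and they obtain the exponent $2/3$ for deterministic online necklace halving with three or more colors.
Lemma~\ref{lem:round} instead uses randomization against a fixed input.

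Several of our tools adapt known ideas.
The redraw step is the usual maximal coupling, in the spirit of~\cite{geulen}, and the restarts follow~\cite{at}.
The ledger is a lifted Metropolis chain~\cite{dhn}, used to keep a signed sum bounded as in online discrepancy~\cite{als}.
Lemma~\ref{lem:dual} is an instance of the concavification and duality methods for games with incomplete information~\cite{am,demeyer}.
The maps in Appendix~\ref{app:lower} are similarities of a Heisenberg group, and the helix is inspired by the vertical curves of Antonelli and Young~\cite{ay}.
The seed for large $K$ is the known low-rank approximation of the greater-than matrix~\cite{alsv}.

\section{Conclusions and future work}\label{sec:conclusions}

In the two-objective model studied here, switching transients leave Blackwell's exponent intact for every feasible family exactly when there are at most three controllers.
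With more controllers, the minimax exponent is strictly between $1/2$ and $2/3$.

The value of $\alpha_4$ remains open, as does the exact order of $2/3-\alpha_K$.
Our lower bounds carry over to more objectives, but the upper bound relies on the weight $w$ being one-dimensional.
The hard families for $K\ge4$ are generated by infinitely many matrices, and we claim no such lower bound for a fixed polytope.
We also have not addressed the cost of computing \eqref{eq:dp}.

\section{Broader impacts}\label{sec:impacts}

These results can help a designer budget for the transients of a switching architecture.
They bound cumulative safety, and so they do not exclude a single hazardous event.
They also assume that every controller recovers from every reachable state.
A system with irreversible failures needs a separate mechanism that enforces hard constraints.

\begin{thebibliography}{99}\small
\bibitem{gohari} P. Gohari, F. Djeumou, A. P. Vinod, and U. Topcu. Blending controllers via multi-objective bandits. arXiv:2007.15755, 2020.
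\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{kalai} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem{geulen} S. Geulen, B. V\"ocking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.
\bibitem{xu} M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. \emph{ICML}, 2023.
\bibitem{guan} C. Guan and M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026.
\bibitem{mps} S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043, 2014.
\bibitem{at} J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.
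\bibitem{adt} R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. \emph{ICML}, 2012.
\bibitem{ddkp} O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.
\bibitem{gan} C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
\bibitem{li} Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. S. Shamma. Online switching control with stability and regret guarantees. \emph{L4DC}, 2023.
\bibitem{nakamura} M. Nakamura, K. Ito, and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.
\bibitem{lattimore} T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. \emph{COLT}, 2022.
\bibitem{alon} N. Alon and A. Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613, 2020.
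\bibitem{dhn} P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.}, 2000.
\bibitem{als} R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem{am} R. J. Aumann and M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{demeyer} B. De Meyer. Repeated games, duality and the central limit theorem. \emph{Math. Oper. Res.}, 1996.
\bibitem{ay} G. Antonelli and R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.
\bibitem{alsv} N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. \emph{STOC}, 2013.
\bibitem{jl} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 1984.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
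\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\textbf{One run.}
Consider a run that is never restarted, and let $\Omega=[0,B]^2$.
We claim that, when $x_t$ is employed, $\zeta$ is uniform on $\Omega$, $x_t\sim p_t$, and the two are independent.
This holds at the start of the run.

View the ledger update as a map on triples.
It sends $(\zeta,x,x')$ to $(\zeta+v,x,x')$ if $\zeta+v\in\Omega$, where $v=D_t(e_x-e_{x'})$, and to $(\zeta,x',x)$ otherwise.
A triple $(\zeta,x,x')$ has exactly one preimage: it is $(\zeta-v,x,x')$ if $\zeta-v\in\Omega$, and $(\zeta,x',x)$ if not.
The map therefore preserves the product of the uniform law and two copies of $p_t$.
The subsequent redraw changes the law of $x$ from $p_t$ to $p_{t+1}$ without using $\zeta$.
This proves the claim.

It follows that a rejection at stage $t$ has probability at most $4/B$, and a redraw has probability at most $\|p_t-p_{t-1}\|/2$.
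Set
\[
\phi_t=\sum_{s\le t}\Big(\frac4B+\frac{\|p_s-p_{s-1}\|}{2}\Big).
\]
For a run started at stage $s$, the expected counter after stage $t$ is at most $\phi_t-\phi_{s-1}$.

\textbf{The number of runs.}
Call a run started at $s$ \emph{short} if its counter reaches $n_0$ at a stage $t$ with $\phi_t-\phi_{s-1}\le n_0/2$, and \emph{long} otherwise.
By Markov's inequality, each run is short with conditional probability at most $1/2$.
Hence $(3/2)^{\#\text{short}}\,2^{-\#\text{long}}$ is a supermartingale over successive runs.
By the maximal inequality, with probability at least $1-\delta/2$, we always have $\#\text{short}\le2\,\#\text{long}+3\log(2/\delta)$.
At most $2\phi_t/n_0$ long runs are completed by stage $t$.
So at most $1+6\phi_t/n_0+3\log(2/\delta)$ runs have started by then.

\textbf{The cost of a run.}
Over any initial part of a run, the accepted vectors $v_s$ sum to at most $B$ in each coordinate.
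There are at most $n_0+1$ rejections, each contributing at most $2$, and at most $n_0+2$ switches.
The run thus contributes at most $B+2(n_0+1)+2\tau(n_0+2)\le11\tau n_0$ to $\sum_s(v_s)_i+2\tau N_t$.
Multiplying by the number of runs gives
\[
\sum_{s\le t}(v_s)_i+2\tau N_t\le33\tau\sum_{s\le t}\|p_s-p_{s-1}\|+C\sqrt{\tau T}\log(2/\delta).
\]
Finally, $D_se_{x_s}=D_sp_s+v_s+D_s(e_{x'_s}-p_s)$.
The last terms are independent and centered.
By Hoeffding's maximal inequality, their partial sums are at most $\sqrt{2T\log(4/\delta)}$ in both coordinates with probability at least $1-\delta/2$.\qed

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Backward induction shows that $W_t$ is Lipschitz and jointly convex, and that
\begin{equation}\label{eq:Wbounds}
u^+\le W_t(u,p)\le u^++T+1-t .
\end{equation}
The lower bound uses $D=0$ and the upper bound uses $p'=p$.
For $w\in[0,1]$, let $V_t(w,p)=\inf_u[W_t(u,p)-wu]$.
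As a function of $w$, this is finite, concave, and upper semicontinuous, and hence continuous.
We have $V_{T+1}=0$, and convex duality gives $W_t(u,p)=\max_{w\in[0,1]}[wu+V_t(w,p)]$.

Substitute this formula for $W_{t+1}$ in \eqref{eq:dp}.
For every $p'$, we obtain
\[
V_t(w,p)\le\kappa\|p'-p\|+\inf_u\max_{w'\in[0,1]}\big[F(w',p')+V_{t+1}(w',p')+(w'-w)u\big].
\]
The infimum is the concave envelope of the continuous function $F(\cdot,p')+V_{t+1}(\cdot,p')$, evaluated at $w$.
It therefore equals $\E[F(w',p')+V_{t+1}(w',p')]$ for some random $w'\in[0,1]$ that has mean $w$ and takes at most two values.

Choose $w_0$ with $V_1(w_0,p_0)=W_1(0,p_0)$.
Given $w_0,\dots,w_{t-1}$, let $w_t$ be the random variable just described for $w=w_{t-1}$, $p=\pi_{t-1}$, and $p'=\pi_t$.
This defines a martingale with finite support.
Summing the resulting inequalities in expectation proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

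Write $L_D(w,p)=a\cdot p+w\,a'\cdot p$, where $\|a'\|_\infty\le2$.
At the point $(1-\lambda)(w,p)+\lambda(w',p')$, this function equals
\[
(1-\lambda)L_D(w,p)+\lambda L_D(w',p')-\lambda(1-\lambda)(w'-w)\,a'\cdot(p'-p).
\]
Thus, if $p\in P_\epsilon(w)$ and $p'\in P_\epsilon(w')$, then
\begin{equation}\label{eq:interp}
F\big((1-\lambda)(w,p)+\lambda(w',p')\big)\le\epsilon+2\lambda|w'-w|\,\|p'-p\| .
\end{equation}

Let $w_j=jh$.
Cover $\Delta_K$ by $n\le C\gamma^{1-K}$ compact cells of diameter at most $\gamma$.
If a cell $Q$ meets some $P_\epsilon(w)$, let its \emph{deadline} $\omega_Q$ be the largest such $w$.
Suppose that $w\in[w_j,w_{j+1}]$, $p\in Q\cap P_\epsilon(w)$, and $\omega_Q\ge w_{j+1}$.
We claim that
\begin{equation}\label{eq:alive}
\dist\big(p,P_{\epsilon+2\gamma h}(w_{j+1})\big)\le\frac{\gamma h}{\omega_Q-w_j}\le\gamma .
\end{equation}
This is trivial if $w=w_{j+1}$.
Otherwise, apply \eqref{eq:interp} with $w'=\omega_Q$, a point $p'\in Q\cap P_\epsilon(\omega_Q)$, and $\lambda=(w_{j+1}-w)/(\omega_Q-w)$.
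Then $\lambda(w'-w)\le h$ and $\lambda\le h/(\omega_Q-w_j)$, which gives \eqref{eq:alive}.

For each $j$, choose a point attaining $d_j$ and a cell $Q_j$ containing it.

\emph{Case 1: $\omega_{Q_j}\ge w_{j+1}$.}
Here \eqref{eq:alive} bounds $d_j$.
The indices that share a cell contribute at most $\gamma(1+\frac12+\dots+\frac1{2^k})\le\gamma(k+1)$.
The total for this case is at most $n\gamma(k+1)$.

\emph{Case 2: $\omega_{Q_j}<w_{j+1}$.}
Let $n_j$ be the number of cells with deadline in $[w_j,w_{j+1})$.
It counts $Q_j$, so $n_j\ge1$.
The graph of $P_\epsilon$ over $[w_j,w_{j+1}]$ is compact and has nonempty convex fibers, so it is connected.
Its projection $\Gamma\subseteq\Delta_K$ is connected as well.
Consequently, any two cells meeting $\Gamma$ are joined by a chain of cells in which neighbors share a point of $\Gamma$.

Take a shortest such chain from $Q_j$ to a cell with deadline at least $w_{j+1}$.
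One exists because $P_\epsilon(w_{j+1})\ne\emptyset$.
All cells before the last are distinct and are counted by $n_j$.
The last cell therefore contains a point of $\Gamma$ within distance $\gamma n_j$ of the point attaining $d_j$.
By \eqref{eq:alive}, $d_j\le\gamma(n_j+1)\le2\gamma n_j$.
Each cell has one deadline, so the total for this case is at most $2\gamma n$.

Altogether, $\sum_jd_j\le(k+3)\gamma n\le Ck\gamma^{2-K}$.
Exchanging the two objectives gives the decreasing direction.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\beta=\max\{1,\,2(K-2)/(K-1)\}$, so that $\bar\alpha_K=\beta/(1+\beta)$.
Fix an integer $\ell\ge1$ and set $\eta=2^{-\ell}$.
We construct a rule for Lemma~\ref{lem:dual}.

\textbf{The rule.}
Interpolate the sequence $0,w_0,w_1,\dots$ linearly.
For $k=0,\dots,\ell$, let $G_k=2^{-k}\mathbb Z\cap[0,1]$, and let the \emph{anchor} $a_k$ be the point of $G_k$ that this path visited most recently.
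Fix one point in each of $P_0(0)$ and $P_0(1)$, and let $\pi^0$ be the one chosen for $a_0$.
For $k\ge1$, let $\pi^k$ be a nearest point to $\pi^{k-1}$ in $P_{2k\eta}(a_k)$, with ties broken by a fixed rule.
Let $\pi_t$ be the value of $\pi^\ell$ when the path reaches $w_{t-1}$.

At that moment $|w_{t-1}-a_\ell|\le\eta$, so $F(w_t,\pi_t)\le2(\ell+1)\eta+2|w_t-w_{t-1}|$.
A martingale in $[0,1]$ satisfies $\E\sum_t(w_t-w_{t-1})^2\le1/4$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hit}
\E\sum_tF(w_t,\pi_t)\le2(\ell+1)\eta T+\sqrt T .
\end{equation}

\textbf{Its movement.}
Write $\pi^\ell=\pi^0+\sum_{k=1}^\ell\xi_k$, where $\xi_k=\pi^k-\pi^{k-1}$.
A coarser anchor can change only at a moment when $a_k$ changes, so the same is true of $\xi_k$.
The anchor $a_k$ moves between neighbors in $G_k$, and hence alternates between $G_{k-1}$ and its complement.
While $a_k\in G_{k-1}$, we have $a_{k-1}=a_k$ and $\xi_k=0$.

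When $a_k$ leaves $G_{k-1}$ along a directed edge $e$, the anchor $a_{k-1}$ stays at the tail of $e$.
Then $\|\xi_k\|\le d(e)$, where $d(e)$ is the quantity of Lemma~\ref{lem:edge} for this edge, with $\epsilon=2(k-1)\eta$ and $\gamma=2^{k-\ell}$.
This excursion adds at most $2d(e)$ to the variation of $\xi_k$.

By Doob's upcrossing inequality, each directed edge of $G_k$ is traversed at most $1+2^k$ times in expectation.
The extra $1$ accounts for the initial segment.
In particular, $\pi^0$ has bounded expected variation.
Using both $d(e)\le2$ and Lemma~\ref{lem:edge}, we get
\[
\E\sum_t\|\pi_t-\pi_{t-1}\|\le C+C\ell\sum_{k=1}^\ell\min\big\{4^k,\ 2^{k+(\ell-k)(K-2)}\big\}.
\]
For $K=2$, each minimum is at most $2^\ell$.
For $K\ge3$, bound it by the geometric mean with weights $\frac{K-3}{K-1}$ and $\frac2{K-1}$, which equals $2^{\beta\ell}$.
The expected movement is therefore at most $C\ell^2\eta^{-\beta}$.

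\textbf{Conclusion.}
Choose $\eta$ within a factor of two of $(\tau/T)^{1/(1+\beta)}$.
Lemma~\ref{lem:dual} and \eqref{eq:hit} give
\[
W_1(0,p_0)\le C\tau(T/\tau)^{\bar\alpha_K}\log^2(2T).
\]
Along Algorithm~\ref{alg}, the quantity $\sum_{s\le t}[(D_sp_s)_1+\kappa\|p_s-p_{s-1}\|]+W_{t+1}(u_{t+1},p_t)$ is nonincreasing in $t$, by \eqref{eq:dp}.
Together with \eqref{eq:Wbounds}, this yields, for all $t$ and $i$,
\begin{equation}\label{eq:frac}
\sum_{s\le t}\big[(D_sp_s)_i+\kappa\|p_s-p_{s-1}\|\big]\le W_1(0,p_0).
\end{equation}
The matrices $D_t$ do not depend on the agent's choices, so the mixtures $p_t$ are deterministic.
Lemma~\ref{lem:round} and \eqref{eq:transient} complete the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{An environment that forces switching}

Given matrices $D_t$ with entries in $[-\frac14,\frac14]$, define the \emph{penalty environment} as follows.
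Let $b_t=(\frac34,\frac34)$ and $\mu_{t,x}=b_t-D_te_x$.
Stage $t$ is \emph{penalized} if a switch occurred at one of the stages $t-\tau+1,\dots,t$.
The feedback is $\mu_{t,x_t}-(\frac12,\frac12)$ at penalized stages and $\mu_{t,x_t}$ otherwise.
The state records the last controller and the time since the last switch.
Assumption~\ref{as:rec} holds.

\begin{lemma}\label{lem:alt}
Let $A\ge1$, $q\in[-A,A]^K$, and $0<\epsilon\le1/(32A)$.
Let $w_1,\dots,w_{2J}$ be a finite-state Markov martingale in $[0,1]$ whose states are either live or absorbing, and suppose that $w_{2J}$ is live with probability at least $1/2$.
Suppose that each live state $w$ carries a sign $s(w)$ and a matrix $D(w)\in\cD$ with entries in $[-\frac14,\frac14]$, that consecutive live states have opposite signs, and that
\[
L_{D(w)}(w,e_x)=\epsilon\,(1-s(w)q_x)\qquad\text{for all }x\in[K].
\]
If $T\ge J\tau/\epsilon$, then every algorithm has $\E[\SF]\ge\tau J/(64A)-\tau/8$ in some penalty environment with deficits in $\cD$.
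This holds even if the algorithm sees $D_t$ before acting.
\end{lemma}

\begin{proof}
Let $\Lambda=\lfloor\tau/(32A\epsilon)\rfloor$.
Then $\Lambda\ge\tau$, $\epsilon\Lambda\ge\tau/(64A)$, and $2J\Lambda+\tau\le T$.
Draw the martingale in advance and use $2J$ phases of $\Lambda$ stages.
In phase $n$, set $D_t=D(w_n)$ if $w_n$ is live.
Set $D_t=0$ at all other stages.

The shortfall is at least the average of the two coordinates of $\sum_{t\le T}(b_t-y_t)$ with weights $1-w_{2J}$ and $w_{2J}$.
In phase $n$, both $D_t$ and $x_t$ are determined by $w_1,\dots,w_n$ and the agent's randomness.
The martingale property thus lets us replace $w_{2J}$ by $w_n$ in expectation, and
\[
\E[\SF]\ge\E\Big[\sum_{n\text{ live}}\ \sum_{t\text{ in phase }n}\epsilon\,(1-s(w_n)q_{x_t})+\tfrac12\#\{\text{penalized stages}\}\Big].
\]
Group the phases into $J$ consecutive pairs.
Each pair contributes at most $4A\epsilon\Lambda\le\tau/8$ in absolute value to the double sum.

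Consider a pair of live phases.
If the controller is constant on it, the signs cancel and it contributes $2\epsilon\Lambda$.
Otherwise, the pair contains a switch, which penalizes $\tau$ stages.
Each stage is charged in this way to at most two pairs, so the net contribution is at least $\tau/4-\tau/8\ge2\epsilon\Lambda$.

At most one pair has exactly one live phase.
All $J$ pairs are live with probability at least $1/2$.
Hence $\E[\SF]\ge J\epsilon\Lambda-\tau/8$, and some realization of the martingale attains this bound.
\end{proof}

\subsection{The exponent $1/2$}

For any $K\ge2$, let $\cD$ be the convex hull of $0$ and the two matrices defined by
\[
L_{D^+}(w,p)=\tfrac12(w-\tfrac12)(p)_1,\qquad L_{D^-}(w,p)=\tfrac12(\tfrac12-w)(1-(p)_1).
\]
The family is feasible, since $e_1\in P_0(w)$ for $w\le\frac12$ and $e_2\in P_0(w)$ for $w\ge\frac12$.

Let $h=\frac12\sqrt{\tau/T}$.
Take live states $\frac12\pm h$, with matrices $D^\pm$ and signs $\pm1$.
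From each, the martingale moves to the nearer endpoint of $[0,1]$ with probability $2h/(\frac12+h)\le4h$, and to the other live state otherwise.
Lemma~\ref{lem:alt} applies with $q=(-1,1,\dots,1)$, $A=1$, $\epsilon=h/4$, and $J=\lfloor1/(16h)\rfloor$.
It gives $\E[\SF]\ge c\sqrt{\tau T}$.

\subsection{Self-similar arrangements}

A \emph{flag} is a triple $\varphi=(X,Y,Z)\in\R^m\times\R^m\times\R$.
It represents the point $(X,Z)$ together with the hyperplane of slope $Y$ through that point.
The height of the point of $\varphi'$ above the hyperplane of $\varphi$ is
\[
M(\varphi,\varphi')=Z'-Z-Y\cdot(X'-X).
\]
Call flags $\varphi_1,\dots,\varphi_n$ a \emph{seed} with ratio $\rho\in(0,\frac12]$ if there are $r$ and $H$ such that $\|X_k\|_2,\|Y_k\|_2\le r$ and $|M(\varphi_k,\varphi_l)|\le H$ for all $k,l$, and, for $k\ne l$,
\begin{equation}\label{eq:seed}
\sgn(l-k)\,M(\varphi_k,\varphi_l)>2\rho r\big(\|X_l-X_k\|_2+\|Y_l-Y_k\|_2\big)+\rho^2\bar H,
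\end{equation}
where $\bar H=(H+8\rho r^2)/(1-\rho^2)$.
The \emph{index} of the seed is $a=2\log(1/\rho)/\log n$.
Define
\[
\Phi_k(X,Y,Z)=\big(X_k+\rho X,\ Y_k+\rho Y,\ Z_k+\rho^2Z+\rho\,Y_k\cdot X\big).
\]
For a word $\sigma=\sigma_1\cdots\sigma_j$ over $[n]$, let $\varphi_\sigma=\Phi_{\sigma_1}\circ\dots\circ\Phi_{\sigma_j}(0)$.

\begin{lemma}\label{lem:tree}
The flags $\varphi_\sigma$ of a seed form a bounded set.
There is $c_1>0$ such that, whenever $\sigma$ and $\sigma'$ first differ in position $j$,
\[
\sgn(\sigma'_j-\sigma_j)\,M(\varphi_\sigma,\varphi_{\sigma'})\ge c_1\rho^{2j}.
\]
\end{lemma}

\begin{proof}
Direct expansion gives
\begin{equation}\label{eq:heis}
M(\Phi_k\varphi,\Phi_l\varphi')=M(\varphi_k,\varphi_l)+\rho(Y_l-Y_k)\cdot X'-\rho\,Y\cdot(X_l-X_k)+\rho^2M(\varphi,\varphi').
\end{equation}
By induction, $\|X_\sigma\|_2,\|Y_\sigma\|_2\le2r$, and $Z_\sigma$ is bounded.
We first arrange that $\varphi_1=0$ is not needed by treating words of equal length.
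For such words, \eqref{eq:heis} and induction give $|M(\varphi_\sigma,\varphi_{\sigma'})|\le H+8\rho r^2+\rho^2\bar H=\bar H$.
If they differ in their first letter, \eqref{eq:seed} and \eqref{eq:heis} give the required sign with a positive margin that depends only on the seed.
By \eqref{eq:heis} with $k=l$, prepending a common letter multiplies $M$ by $\rho^2$.
This proves the inequality for words of equal length.

To cover all lengths, we extend the definition by padding.
Let $\varphi_*=\lim_{i\to\infty}\Phi_1^i(0)$, which exists because the linear part of $\Phi_1$ has spectral radius $\rho$.
From now on, including in the statement, $\varphi_\sigma$ denotes $\Phi_{\sigma_1}\circ\dots\circ\Phi_{\sigma_j}(\varphi_*)$, the limit obtained by appending infinitely many letters $1$ to $\sigma$.
Padding any two words to a common length and letting that length grow proves both assertions for these flags.
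\end{proof}

\begin{lemma}\label{lem:family}
Suppose that there is a seed of index $a$ in dimension $m$, and let $K\ge m+3$.
Then there is a feasible family on which every algorithm has worst-case $\E[\SF]\ge\tau(T/\tau)^{2/(3+a)-o(1)}$ as $T/\tau\to\infty$.
\end{lemma}

\begin{proof}
We use the padded flags of Lemma~\ref{lem:tree}.
Read the letter $k$ as the base-$n$ digit $k-1$.
A word $\sigma$ then labels a closed interval $I_\sigma\subseteq[0,1]$ with length $h_\sigma=n^{-|\sigma|}$ and midpoint $w_\sigma$.
Let $s_\sigma=\pm1$ alternate along the intervals of each length, and put $\gamma_\sigma=c_1\rho^{2|\sigma|}$.

Let $\mathcal C$ consist of the words made of $j\ge0$ letters $1$, one letter other than $1$, and then $j^2$ arbitrary letters.
No word of $\mathcal C$ is a prefix of another, and their intervals cover $(0,1]$.

Since $\Delta_K$ has dimension at least $m+2$, there is an affine map $p\mapsto(X(p),Z(p),q(p))$ on $\Delta_K$ whose image contains all the points $(X_\sigma,Z_\sigma,\pm1)$.
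Let
\[
M_\sigma(p)=Z(p)-Z_\sigma-Y_\sigma\cdot(X(p)-X_\sigma).
\]
For $\sigma\in\mathcal C$, define the matrix $D_\sigma$ by
\begin{equation}\label{eq:Dsigma}
L_{D_\sigma}(w,p)=c_2\Big[\frac{\gamma_\sigma h_\sigma}{4}\big(1-s_\sigma q(p)\big)-(w-w_\sigma)M_\sigma(p)\Big].
\end{equation}
The bracket is affine in each of $w$ and $p$, and it is bounded uniformly in $\sigma$.
We choose $c_2>0$ so that all entries lie in $[-\frac14,\frac14]$.
Let $\cD$ be the closed convex hull of $0$ and these matrices.

\emph{Feasibility.}
Let $w\in I_{\sigma'}$ with $\sigma'\in\mathcal C$, and choose $p$ that maps to $(X_{\sigma'},Z_{\sigma'},s_{\sigma'})$.
For $\sigma=\sigma'$, the bracket in \eqref{eq:Dsigma} vanishes.
For $\sigma\neq\sigma'$, its first term is at most $\gamma_\sigma h_\sigma/2$.
In that case $|w-w_\sigma|\ge h_\sigma/2$, and Lemma~\ref{lem:tree} shows that $M_\sigma(p)$ has the sign of $w-w_\sigma$ and magnitude at least $\gamma_\sigma$.
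The bracket is therefore nonpositive, and $p\in P_0(w)$.
Compactness gives $P_0(0)\ne\emptyset$ as well.

\emph{The martingale.}
Fix a large $j$.
The $N=n^{j^2}$ words of $\mathcal C$ that begin with $j$ letters $1$ and then a $2$ label consecutive intervals of equal length.
Run a simple random walk on their midpoints, started in the middle and absorbed at the two extreme ones.
Let $J=\lfloor N^2/64\rfloor$.
By Kolmogorov's inequality, absorption within $2J$ steps has probability at most $2J/(N/4)^2\le1/2$.

By \eqref{eq:Dsigma}, Lemma~\ref{lem:alt} applies with $q_x=q(e_x)$ and $\epsilon=\frac{c_1c_2}{4}n^{-(1+a)(j^2+j+1)}$.
Its condition on $T$ holds whenever $T/\tau\ge Cn^{(3+a)(j+1)^2}$.
For the largest such $j$, we obtain $\E[\SF]\ge c\tau N^2=\tau(T/\tau)^{2/(3+a)-o(1)}$.
\end{proof}

\subsection{A seed for four controllers}

Let $m=1$, $r=1/20$, $\rho=1/100$, and $n=11000$.
Consider the helix
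\[
X(u)=r\cos100u,\qquad Y(u)=r\sin100u,\qquad Z(u)=u+\int_0^uY\,dX,
\]
and let $\varphi_k$ be its value at $u=k/n$.
For $s=k/n$ and $s+\lambda=l/n$,
\[
M(\varphi_k,\varphi_l)=\lambda-\frac14\int_s^{s+\lambda}\sin(100u)\,\big(\sin(100u)-\sin(100s)\big)\,du .
\]
Integrating gives $|M-\frac78\lambda|\le\frac14(\frac1{200}+\frac2{100})=\frac1{160}$.
We may thus take $H=0.882$, and then $\bar H<0.883$.
The integrand has magnitude at most $\min\{2,100|u-s|\}$, so
\[
\sgn(\lambda)\,M\ge\max\big\{|\lambda|/2,\ |\lambda|-12.5\lambda^2\big\}.
\]
Both $X$ and $Y$ are $5$-Lipschitz, so the first term on the right of \eqref{eq:seed} is at most $0.01|\lambda|$.
After subtracting it, at least $0.98/n$ remains if $1\le|l-k|\le2$, and at least $0.49\cdot3/n$ remains otherwise.
Since $0.98/n>8.9\cdot10^{-5}>\rho^2\bar H$, condition \eqref{eq:seed} holds.

The index is $a=\log10000/\log11000<0.99$, so $2/(3+a)>0.501$.
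Lemma~\ref{lem:family} gives the exponent $0.501$ for every $K\ge4$.

\subsection{Seeds for many controllers}

Let $n=2^b$, and identify $[n]$ with $\{0,1\}^b$ in lexicographic order.
Take orthonormal vectors $f_\sigma$ indexed by binary strings, and set
\[
X_k=\sum_{i=1}^bf_{k_1\cdots k_i},\qquad Y_k=\sum_{i=1}^b(2k_i-1)\,f_{k_1\cdots k_{i-1}(1-k_i)} .
\]
These vectors have squared norm $b$.
Only the first differing digit contributes to $Y_k\cdot X_l$, so $Y_k\cdot X_l=-\sgn(l-k)$.

The Johnson--Lindenstrauss lemma~\cite{jl} states that any $N$ unit vectors can be mapped linearly into dimension $O(\varepsilon^{-2}\log N)$ so that each inner product changes by at most $\varepsilon$.
With $\varepsilon=1/(4b)$, it places our vectors in dimension $m=O(b^3)$ and changes their inner products by at most $1/4$.
Set $Z_k=0$.
Then $M(\varphi_k,\varphi_l)$ is within $1/2$ of $\sgn(l-k)$.

Take $r^2=b+1$, $H=3/2$, and $\rho=1/(32(b+1))$.
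Then $\bar H<2$, and the right side of \eqref{eq:seed} is at most $8\rho r^2+2\rho^2<1/2$.
So this is a seed, with index $a=2\log_2(32(b+1))/b$.

For large $K$ we may take $b$ of order $K^{1/3}$, which gives $a=O(K^{-1/3}\log K)$.
Since $2/(3+a)>2/3-2a/9$, Lemma~\ref{lem:family} gives the second exponent in $\underline\alpha_K$.
Enlarging $C_0$ covers the remaining values of $K$.
This proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

Fix a feasible $\cD$ and any algorithm for the feasible family $\cD/(4\kappa)$.
Use the penalty environment with $\tau=1$ and deficits $D_t/(4\kappa)$, where $D_t\in\cD$.
The law $p_t$ of $x_t$ is a function of $D_1,\dots,D_{t-1}$.
We can therefore fix in advance a sequence in which each $D_t$ attains the inner maximum in \eqref{eq:dp} at $p'=p_t$.

A switch at stage $t\ge2$ has probability at least $\|p_t-p_{t-1}\|/2$.
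Hence
\[
4\kappa\,\E[\SF]\ge\max_i\sum_t(D_tp_t)_i+\kappa\sum_{t\ge2}\|p_t-p_{t-1}\|\ge W_1(0,p_0)-2\kappa .
\]
As $\kappa=33$, this gives $W_1(0,p_0)\le132R_K(1,T)+66$.
Combine this bound with \eqref{eq:frac}, \eqref{eq:transient}, and Lemma~\ref{lem:round}, and integrate the tail bound.\qed

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

We use three facts from~\cite{aps} about ridge regression with at most $T$ regressors of norm at most $1$ and design matrix $\Sigma=I+\sum\psi\psi^\top$.
Write $\|v\|_\Sigma^2=v^\top\Sigma v$.
\begin{enumerate}
\item[(a)] (Theorem 2.) With conditionally $1$-subgaussian noise, with probability at least $1-\delta$, the estimate satisfies $\|\hat\theta-\theta\|_\Sigma\le\sqrt{d\log(1+T)+2\log(1/\delta)}+S$ at all times.
\item[(b)] (Lemma 11.) We have $\sum\|\psi\|^2_{\Sigma^{-1}}\le2d\log(1+T)$, where each term uses the matrix before $\psi$ is added.
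\item[(c)] (Lemma 12.) If $\Sigma'\preceq\Sigma$ and $\det\Sigma\le2\det\Sigma'$, then $\|v\|^2_{\Sigma'^{-1}}\le2\|v\|^2_{\Sigma^{-1}}$.
\end{enumerate}

Let $\tau'=\tau\lceil\log_2(2T)\rceil$.
If $\tau'>T$, the claim is trivial.
Call stage $t>\tau'$ \emph{settled} if $x_{t-\tau'}=\dots=x_t$.
At a settled stage, $\|y_t-\mu_{t,x_t}\|_\infty\le1/T$.
Among the first $t$ stages, at most $\tau'(N_t+1)$ are unsettled.

Run ridge regression on the settled stages only.
The residual transients shift the estimate by at most $1$ in the norm $\|\cdot\|_\Sigma$.
By (a), with probability at least $1-\delta/2$, both objectives always satisfy
\[
\|\hat\theta_i-\theta_i\|_\Sigma\le\chi:=\sqrt{d\log(1+T)+2\log(4/\delta)}+S+1 .
\]

Start a new epoch whenever $\det\Sigma$ exceeds twice its value at the start of the current epoch.
There are at most $n_e=1+d\log_2(1+T)$ epochs.
Within an epoch, freeze the estimates and the matrix $\Sigma'$ at their initial values.
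Let $(\hat\mu_{t,x})_i$ be $\hat\theta_i\cdot\psi_{t,x}+\chi\|\psi_{t,x}\|_{\Sigma'^{-1}}$, clipped to $[0,1]$, and let $\hat D_t$ have columns $b_t-\hat\mu_{t,x}$.
In each epoch, feed $\hat D_t$ to a fresh copy of Algorithm~\ref{alg} with parameter $\tau'$, horizon $T$, and the feasible family
\[
\cD^-=\{D'\in[-1,1]^{2\times K}:D'\le D\text{ for some }D\in\cD\}.
\]

Condition on the history at the start of an epoch.
The frozen estimates define a deterministic sequence $\hat D_t$ for all remaining stages.
If the confidence bound holds at that time, then $\hat D_t\le D_t$, so $\hat D_t\in\cD^-$.
Theorem~\ref{thm:upper} covers all prefixes of this sequence, including the one at which the epoch ends.
We apply it to each epoch with failure probability $\delta/(2n_e)$.

At an unsettled stage, $(b_t-y_t)_i\le(\hat D_te_{x_t})_i+1$.
At a settled stage,
\[
(b_t-y_t)_i\le(\hat D_te_{x_t})_i+2\chi\|\psi_{t,x_t}\|_{\Sigma'^{-1}}+1/T .
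\]
Each epoch boundary adds at most one switch.
Summing, and using (b), (c), and the Cauchy--Schwarz inequality, we obtain
\[
\SF\le n_e\big(U(\tau',\delta/(2n_e))+\tau'\big)+4\chi\sqrt{dT\log(1+T)}+1,
\]
which is the stated bound.

For the lower bound, take $\psi_{t,x}=\mu_{t,x}/\sqrt2$ and $\theta_i=\sqrt2\,e_i$ in the penalty environments, with no noise.\qed

\end{document}
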